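\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\def\R{\mathbb{R}}
\def\PN{\mathcal{P}_{\mathrm{NMAR}}}
\def\PM{\mathcal{P}_{\mathrm{MCAR}}}

\title{Minimax rates for the competing risks Cox model with missing subtypes and high-dimensional auxiliary case covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cohort with about $n$ cases of a disease, the subtype may be determined for only about $m$ cases, while $p$ auxiliary covariates are recorded for all of them. We find how accurately the coefficients of $K$ subtype-specific Cox models with unspecified baseline hazards can then be estimated, for fixed $K$. We assume continuous risk factors, and auxiliary covariates with a bounded second-moment matrix whose mean depends on the subtype alone, the $K$ means being uniformly affinely independent. The probability of a missing subtype is an unknown function of the event time, the risk factors and the subtype itself. If $K=2$ or $p=o(m^2)$, the minimax rate is $\min(1,r_n)$, where
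\[
r_n=\frac{1}{\sqrt m}\Big(\frac mn\Big)^{\frac1{2K}}+\frac{\sqrt p}{m}\Big(\frac mn\Big)^{\frac1{2K-2}} .
\]
For two subtypes, $r_n=(mn)^{-1/4}+\{p/(mn)\}^{1/2}$. Cases of unknown subtype can therefore reduce the order of the error below $m^{-1/2}$, even when $p$ is much larger than $m$. Knowing that subtypes are missing completely at random only changes the rate to $\min(m^{-1/2},r_n)$. For $K\ge3$ the gain is lost abruptly when $p$ reaches the order of $m^2$. We also consider unknown missing-at-random mechanisms that depend on a categorical auxiliary covariate. With a fixed number of levels, piecewise constant baseline hazard ratios and observation probabilities of order $m/n$, the minimax rate is the first term of $r_n$.
\end{abstract}

\section{Introduction}
\label{Sec:intro}

Many diseases are divided into molecular subtypes, and a risk factor need not act on all subtypes alike. The usual analysis fits a Cox model to each subtype-specific hazard. It is limited by the supply of tissue and the cost of assays, so the subtype is often known for a minority of the cases. In the colorectal cancer study of \citet{nevo}, microsatellite status was available for 598 of 1,844 cases. Other features of a tumor, such as its location, are recorded for every case, and pathology reports and images can supply a great many such features.

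Methods for missing causes of failure include partial likelihood \citep{gr,lt}, inverse probability weighting \citep{gt} and pseudo-likelihood \citep{bak}. They assume that the cause is missing at random (MAR). When it is not missing at random (NMAR), one may turn to sensitivity analysis, for example the robustness intervals of \citet{rob}. \citet{nevo} brought the features observed in cases only, which they called auxiliary case covariates, into a partial likelihood that is valid under a weaker MAR assumption. They treated NMAR data with a parametric missingness model. They expected that auxiliary covariates associated with the subtype would improve efficiency, and suggested reducing high-dimensional ones by principal components or factor analysis.

Three questions remain. How large can the gain be? How many auxiliary covariates can be used, and how should they be summarized? How much of the gain survives if the missingness depends on the subtype and is not modeled? In the semiparametric theory of surrogate outcomes the gain is a constant factor in the variance \citep{pepe}. This is still so when the labeled fraction tends to zero: the error has order $m^{-1/2}$, where $m$ is the number of labeled observations \citep{km,zcb}. Minimax gains from predictions have recently been studied in nonparametric regression \citep{su}. In finite mixtures unlabeled data are informative by themselves \citep{cc}, but for symmetric two-component Gaussian mixtures \citet{tif} showed that combining the two kinds of data cannot improve on both the supervised and the unsupervised rate.

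We answer the three questions for continuous risk factors, under the restriction that \citet{nevo} used in their data analysis: given the subtype, the auxiliary covariates are unrelated to the event time and the risk factors. We need this only for their means, which must distinguish the subtypes. Our main result gives matching upper and lower bounds, without logarithmic factors, for every fixed number $K$ of subtypes and any growth of the auxiliary dimension $p$. For fixed $p$ and $n$ cases the rate is $n^{-1/(2K)}m^{-(K-1)/(2K)}$. When $1\ll m\ll n$, this is faster than what either the subtyped or the unsubtyped cases allow alone. The rate is attained without a model for the dependence of missingness on time, risk factors and subtype.

Several ingredients come from elsewhere. In our NMAR model the auxiliary covariates are shadow variables in the sense of \citet{dh} and \citet{mt}. That the nonlinearity of a regression model carries information about misclassification rates is known from \citet{has}. Rates for unlabeled finite mixtures were found by \citet{hk}, and we follow \citet{wy} in comparing mixtures through interpolating polynomials. The closest results on dimension concern testing with two unknown classes, where trade-offs involving the product of the labeled and unlabeled sample sizes were found by \citet{hm}, \citet{gp} and, for a mixing proportion, \citet{gjps}. Our term $\{p/(mn)\}^{1/2}$ for $K=2$ is of that type. We are not aware of earlier results giving the first term of $r_n$, its second term for $K\ge3$, or the discontinuity that separates $K\ge3$ from $K=2$.

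Section \ref{Sec:model} sets out the model. Section \ref{Sec:NMAR} gives the estimator and the main theorem, and Section \ref{Sec:MAR} lets the missingness depend on the auxiliary covariates. Section \ref{Sec:need} shows that the conditions behind the gain cannot simply be dropped. Section \ref{Sec:disc} is a discussion. All proofs are in the appendices.

\section{Models and notations}
\label{Sec:model}

We follow $n$ independent and identically distributed subjects over the time interval $[0,1]$. For each subject, $T$ is the time of diagnosis or censoring, $\delta$ indicates a diagnosis, and $\xi(t)=I\{T\ge t\}$. The risk factors $X(t)\in\R^d$ form a predictable process. A case has a subtype $Y\in\{1,\dots,K\}$ and auxiliary covariates $Q\in\R^p$. We observe $Q$ for every case, and $Y$ only if an indicator $O$ equals one; $O=0$ for non-cases. Censoring is independent, in the sense that diagnoses of subtype $k$ have intensity
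\begin{equation}
\label{Eq:haz}
\xi(t)\,\lambda_{0k}(t)\exp\{\beta_k^TX(t)\}.
\end{equation}
The target is $\beta=(\beta_1,\dots,\beta_K)$. We write $|\cdot|$ for the Euclidean norm and measure error by $\|\hat\beta-\beta\|=\max_k|\hat\beta_k-\beta_k|$.

The integers $K\ge2$ and $d\ge1$ are fixed, while $m$ and $p$ may depend on $n$. Throughout,
\[
m\to\infty,\qquad m\le n/2,\qquad p\ge K .
\]
Put $\bar Q=(1,Q^T)^T$ and fix a constant $B\ge1$. We assume the following.

\begin{itemize}
\item[(A1)] Each $\beta_k$ lies in $[-1,1]^d$, and each $\lambda_{0k}$ is a measurable function with values in $[1/B,B]$. For every $t\in[0,1]$ and Borel set $E\subset[0,1]^d$,
$P\{T\ge t,\,X(t)\in E\}\ge \mathrm{vol}(E)/B$.
\item[(A2)] Given the time of a diagnosis, the history before it and $Y=k$, the vector $\bar Q$ has a mean $\mu_k$ that depends only on $k$. Its conditional second-moment matrix has largest eigenvalue at most $B$.
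\item[(A3)] The smallest singular value of the $(p+1)\times K$ matrix $V=(\mu_1,\dots,\mu_K)$ is at least $1/B$.
\item[(A4)] Given a diagnosis at time $t$, the history before it, $Y=k$ and $Q$, the probability that $O=1$ is $\pi\{t,X(t),k\}$. For every $k$, $m/B\le nP(O=1,Y=k)\le Bm$.
\end{itemize}

There are thus of order $n$ cases, of which of order $m$ are subtyped. No smoothness is required of $\lambda_{0k}$ or $\pi$, and $\pi$ may vanish on part of its domain. The function $\pi$ is unknown and may depend on the subtype, as in the NMAR setting of \citet{nevo}. The restriction in (A4) is that $Q$ has no further effect on missingness; Section \ref{Sec:MAR} considers such effects.

No distribution or sparsity is assumed for $Q$. A categorical covariate with $L\le p$ levels is coded as $\sqrt L$ times its vector of level indicators, padded with zeros. Let $\nu_k(q)$ be the probability of level $q$ in subtype $k$. The moment bound in (A2) then holds if all $\nu_k(q)$ are $O(1/L)$, and (A3) holds if
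\begin{equation}
\label{Eq:cat}
L\sum_q\Big\{\sum_ky_k\nu_k(q)\Big\}^2\ge |y|^2/B^2\qquad\text{for all }y\in\R^K .
\end{equation}

Let $\PN$ be the class of laws that satisfy (A1)--(A4). Let $\PM$ be the subclass with $\pi\equiv m/n$, in which subtypes are missing completely at random (MCAR) with known probability. We call $a_n$ the \emph{minimax rate} over a class $\mathcal P$ if both of the following hold.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are a constant $C$ and estimators $\hat\beta$ such that
$\limsup_n\sup_{\mathcal P}P(\|\hat\beta-\beta\|>Ca_n)\le\varepsilon$.
\item[(ii)] For some $c>0$,
$\liminf_n\inf_{\hat\beta}\sup_{\mathcal P}P(\|\hat\beta-\beta\|\ge ca_n)>0$.
\end{itemize}
Finally, put
\begin{equation}
\label{Eq:rate}
\rho=(m/n)^{1/2},\qquad r_n=\frac{\rho^{1/K}}{\sqrt m}+\frac{\sqrt p}{m}\,\rho^{1/(K-1)} .
\end{equation}

\section{Estimation and inference under NMAR}
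\label{Sec:NMAR}

We first express the information in the full set of cases as moments. Let $h=1/(K+1)$, and let $\mathcal A$ be the set of multi-indices $a\in\{0,1,\dots\}^d$ of total degree at most $K$. The box $I_a=ha+[0,h]^d$ lies in the unit cube. Define
\[
z_k=(e^{h\beta_{k1}},\dots,e^{h\beta_{kd}}),\qquad
w_k=\int_0^1\lambda_{0k}(t)\,dt\int_{I_0}e^{\beta_k^Tx}dx ,
\]
so that $w_k\ge w_0:=h^de^{-d}/B$. Weighting the hazard by $\bar Q$ and integrating over time and over $I_a$ gives
\begin{equation}
\label{Eq:mom}
M_a:=\sum_k\mu_k\int_0^1\!\!\int_{I_a}\lambda_{0k}(t)e^{\beta_k^Tx}\,dx\,dt=\sum_kw_k\,z_k^a\,\mu_k ,
\end{equation}
where $z^a$ denotes a monomial.

The vectors $M_a$ can be estimated without subtypes, by the least squares method of \citet{aalen} with a growing basis. Let $D=\lceil\log n\rceil$. Let $\phi(x)$ be the vector of orthonormal product Legendre polynomials on $[0,1]^d$ of degree at most $D$ in each variable, set to zero outside the cube. Split the cohort into two halves. For a half with $n'$ subjects, define
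\[
\hat\Gamma(t)=\frac1{n'}\sum_i\xi_i(t)\phi\{X_i(t)\}\phi\{X_i(t)\}^T,\qquad
H_a(t,x)=\Big(\int_{I_a}\phi\Big)^T\hat\Gamma(t)^{-1}\phi(x).
\]
We set $H_a(t,\cdot)=0$ if the smallest eigenvalue of $\hat\Gamma(t)$ is below $1/(2B)$. Each half gives the estimates
\begin{equation}
\label{Eq:est}
\hat M_a=\frac1{n'}\sum_i\delta_iH_a\{T_i,X_i(T_i)\}\bar Q_i,\qquad
\hat\mu_k=\frac{\sum_iO_iI\{Y_i=k\}\bar Q_i}{\sum_iO_iI\{Y_i=k\}} ,
\end{equation}
with $0/0=0$. A superscript will indicate the half. The procedure has two steps.

\emph{Step 1: summarizing the auxiliary covariates.} Let $\mathcal U\subset\R^{p+1}$ be the span of the first coordinate vector, the $\hat\mu_k^{(1)}$ and the $\hat M_a^{(1)}$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. The summary $\Pi\bar Q$ has dimension at most $r_0=1+K+|\mathcal A|$, whatever the value of $p$. Splitting the sample plays the same role as in split-sample instrumental variable estimation \citep{ak}.

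\emph{Step 2: matching moments.} For a candidate $\beta'\in[-1,1]^{dK}$, let $z_k'$ be the corresponding points. Let $\mathcal C$ be the set of candidates for which there are numbers $w_k'\ge w_0$ and vectors $u_k\in\mathcal U$ with first coordinate one such that
\begin{equation}
\label{Eq:feas}
\max_k|u_k-\Pi\hat\mu_k^{(2)}|\le A\sqrt{\frac{r_0}{m}},\qquad
\max_{a\in\mathcal A}\Big|\sum_kw_k'(z_k')^au_k-\Pi\hat M_a^{(2)}\Big|\le A\sqrt{\frac{r_0}{n}} .
\end{equation}
The constant $A=A(\varepsilon,B,K,d)$ is that of Lemma \ref{Lem:noise} in Appendix \ref{App:upper}. Let $\hat\beta$ be an element of the compact set $\mathcal C$ that minimizes $\max_{k,l}|z_k'-z_l'|$, with $\hat\beta=0$ if $\mathcal C$ is empty. Neither step involves $\pi$.

\begin{theorem}
\label{Thm:main}
Let $B$ exceed a constant that depends only on $K$.
\begin{itemize}
\item[(a)] Suppose that $K=2$, or that $p=o(m^2)$. The minimax rate is $\min(1,r_n)$ over $\PN$, where it is attained by $\hat\beta$. The minimax rate over $\PM$ is $\min(m^{-1/2},r_n)$.
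\item[(b)] Suppose that $K\ge3$ and $\liminf p/m^2>0$. The minimax rate is $1$ over $\PN$, so that no estimator is uniformly consistent. The minimax rate over $\PM$ is $m^{-1/2}$.
\item[(c)] Suppose that $p=o(m^2)$. There is a constant $C$ such that, for all large $n$ and every law in $\PN$, with probability at least $1-\varepsilon$ the set $\mathcal C$ contains $\beta$ and has diameter at most $Cr_n$.
\end{itemize}
The upper bounds hold for every $B$. The lower bounds hold already for categorical $Q$, constant baseline hazards and time-independent risk factors.
\end{theorem}

The theorem has four consequences.

First, under the conditions of (a), the auxiliary dimension does not affect the rate as long as
\[
p=O\big\{m\,(n/m)^{1/(K^2-K)}\big\}.
\]
For two subtypes the rate is then $(mn)^{-1/4}$, as if $\sqrt{mn}$ cases had been subtyped. If, for example, $m=n^{1/2}$, the error has order $n^{-3/8}$ in place of $n^{-1/4}$, for any $p$ up to $n^{3/4}$. At that dimension most levels of a categorical $Q$ never occur in a subtyped case.

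Second, the minimax rate is $o(m^{-1/2})$ exactly when $m=o(n)$, $p=o\{m(n/m)^{1/(K-1)}\}$ and, for $K\ge3$, $p=o(m^2)$. Throughout this region the rates over $\PN$ and $\PM$ agree. Wherever the unsubtyped cases improve the rate, ignorance of $\pi(t,x,k)$ costs at most a constant factor.

Third, uniformly consistent estimation over $\PN$ is possible if and only if $p=o(mn)$ for $K=2$, and if and only if $p=o(m^2)$ for $K\ge3$. With two subtypes, enough unsubtyped cases make up for any auxiliary dimension. With three they do not.

Fourth, for $K\ge3$ the exponent of the rate can jump, even under MCAR. Take $K=3$ and $n=m^4$. The rate is $o(m^{-3/4})$ whenever $p=o(m^2)$, but it is $m^{-1/2}$ at $p=m^2$.

An informal explanation of the exponent for $K=2$ may help. Let $s=|\beta_1-\beta_2|$. The subtyped cases give $\mu_k$ with error $m^{-1/2}$. Using these estimates to separate the subtypes among all cases mixes a fraction $m^{-1/2}$ of one subtype into the other, which shifts its coefficient by $sm^{-1/2}$. The mixing also bends a log-hazard that should be linear. The full set of cases detects this bending, and so limits the shift to $n^{-1/2}/s$. The two bounds meet at $s=(m/n)^{1/4}$.

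The hardest configurations are thus those with weak but nonzero heterogeneity. For $p=O(m)$, we show at the end of Appendix \ref{App:upper} that $\hat\beta$ has error of order $n^{-1/2}$ when the $\beta_k$ are all equal, and also when they are fixed and distinct. This holds however slowly $m$ grows.

\section{Estimation and inference under weaker MAR}
\label{Sec:MAR}

In the colorectal cancer study, the availability of tissue was related to tumor location. The assumption MAR$_{T,X,Q}$ of \citet{nevo} allows this: the probability of observing the subtype is a function $\pi(t,x,q)$. The estimates $\hat M_a$ do not involve $O$, so only $\hat\mu_k$ needs to change. We consider two situations.

In the first, the dependence on $Q$ is known, as when the investigator uses $Q$ to choose which tumors to assay. Replace the probability in (A4) by
\begin{equation}
\label{Eq:design}
g(t,x,q)\,\pi(t,x,k),
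\end{equation}
where $g$ is known, $1/B\le g\le B$, and $\pi$ is still unknown. In $\hat\mu_k$, replace $O_i$ by $O_i/g\{T_i,X_i(T_i),Q_i\}$.

In the second, the dependence on $Q$ is unknown and, following \citet{nevo}, we model the auxiliary covariate and the baseline hazard ratios. We keep (A1)--(A3) and replace (A4) by the next assumption.
\begin{itemize}
\item[(A5)] The subtype is observed with an unknown probability $\pi(t,x,q)\in[m/(Bn),Bm/n]$. The covariate $Q$ is categorical with a fixed number $L\ge K$ of levels, and $\nu_k(q)\ge1/B$. The ratios $\alpha_k=\lambda_{0k}/\lambda_{01}$ are constant on each interval of a fixed, known, finite partition of $[0,1]$. The coordinates of $X(t)$ are bounded by $B$.
\end{itemize}
The conditional probability that a case has subtype $k$ is then proportional to $\alpha_k(t)\nu_k(q)\exp(\beta_k^Tx)$. In each half, fit this multinomial logistic model to the subtyped cases. With $\hat p_{ik}$ denoting the fitted probability for case $i$, use
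\begin{equation}
\label{Eq:imp}
\hat\mu_k=\sum_i\delta_i\hat p_{ik}\bar Q_i\Big/\sum_i\delta_i\hat p_{ik}.
\end{equation}

\begin{theorem}
\label{Thm:mar}
With these changes, and a suitable constant $A$, the following hold.
\begin{itemize}
\item[(a)] Under \eqref{Eq:design}, $\hat\beta$ attains the rate $\min(1,r_n)$ if $K=2$ or $p=o(m^2)$, and Theorem \ref{Thm:main}(c) remains true.
\item[(b)] Under (A1)--(A3) and (A5), for $B$ large enough, the minimax rate is $n^{-1/(2K)}m^{-(K-1)/(2K)}$, and it is attained by $\hat\beta$.
\end{itemize}
\end{theorem}

\section{Conditions needed for the gain}
\label{Sec:need}

The improved rate draws on auxiliary covariates that separate all $K$ subtypes, on risk factors with enough values to reveal curvature, and on the subtyped cases. Removing any one of them gives a slower rate when $m=o(n)$.

\begin{proposition}
\label{Prop:need}
For $B$ large enough, the following lower bounds hold in the sense of (ii) in Section \ref{Sec:model}.
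\begin{itemize}
\item[(a)] In $\PM$, replace (A3) by the assumption that $Q$ is categorical with fixed, linearly dependent distributions $\nu_1,\dots,\nu_K$. Then $m^{-1/2}$ is a lower bound, even if the $\nu_k$ are known.
\item[(b)] In $\PM$ with $d=1$, replace the density condition in (A1) by the assumption that $X$ is uniform on a fixed set of at most $K$ points of $[0,1]$. Then $m^{-1/2}$ is a lower bound.
\item[(c)] Under (A1)--(A3), if no subtype is recorded, then $n^{-1/(2K)}$ is a lower bound for estimating the unordered set $\{\beta_1,\dots,\beta_K\}$ in Hausdorff distance.
\end{itemize}
\end{proposition}

By (a), a binary auxiliary covariate can improve the minimax rate for two subtypes but not for three. By (b), a single binary risk factor does not permit an improvement.

\section{Discussion}
\label{Sec:disc}

Under our assumptions, auxiliary case covariates change the order of the estimation error. For moderate $p$, a study with $n$ cases and $m$ assays has the worst-case accuracy of a fully subtyped study with $m^{1-1/K}n^{1/K}$ cases, up to a constant. Additional unsubtyped cases therefore keep their value however small the subtyped fraction becomes, although that value declines with the number of subtypes.

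The results support the proposal of \citet{nevo} to reduce $Q$ before the main analysis: a summary of fixed dimension loses nothing in rate. They also indicate how to choose it. Leading principal components need not work, since (A2) and (A3) allow the directions that separate the subtypes to have the smallest variance. Step 1 uses the association of $Q$ with the subtype among the subtyped cases, together with its association with the risk factors among all cases. The proof of the sharp dependence on $p$ uses both.

The gain relies on the log-linear form of \eqref{Eq:haz} and on the restriction in (A2), and we have not studied departures from either. Our statements concern rates. The constant $A$ is conservative, and we make no claim about efficiency constants or finite-sample performance. The constants also deteriorate as $Q$ becomes weakly related to the subtype; see \citet{bucker} on weak shadow variables.

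Two questions are left open. We have not shown that the partial likelihood estimator of \citet{nevo} attains the rate in Theorem \ref{Thm:mar}(b). We also do not know the rate when the missingness depends on a high-dimensional $Q$ in an unknown way. Results on high-dimensional discrete confounders \citep{zeng} suggest that it may be slower.

\appendix

\section{Upper bounds in Theorem \ref{Thm:main}}
\label{App:upper}

In this appendix $c$ and $C$ denote positive constants that depend only on $(\varepsilon,B,K,d)$. The points $z_k,z_k'$ lie in $[e^{-h},e^h]^d$, and $|z_k-z_k'|$ is comparable to $|\beta_k-\beta_k'|$. Also $w_0\le w_k\le C$ and $|\mu_k|\le\sqrt B$.

\begin{lemma}
\label{Lem:noise}
There is a constant $A$ with the following property. For all large $n$, every law in $\PN$ and every nonrandom orthogonal projection $\Lambda$ of rank $r\ge1$, the estimates from either half satisfy
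\[
\max_a|\Lambda(\hat M_a-M_a)|\le A\sqrt{r/n},\qquad \max_k|\Lambda(\hat\mu_k-\mu_k)|\le A\sqrt{r/m}
\]
with probability at least $1-\varepsilon/3$.
\end{lemma}

\begin{proof}
Let $\iota(t)$ indicate that the smallest eigenvalue of $\hat\Gamma(t)$ is at least $1/(2B)$. By (A1), the smallest eigenvalue of $E\hat\Gamma(t)$ is at least $1/B$. Since $|\phi(x)|^2\le(D+1)^{2d}$, Chebyshev's inequality in the Frobenius norm gives
\[
P\{\iota(t)=0\}\le 4B^2(D+1)^{4d}/n' .
\]
The process $H_a\{t,X_i(t)\}$ is predictable and vanishes when $X_i(t)$ is outside the cube. By its definition, for every polynomial $f$ of degree at most $D$,
\begin{equation}
\label{Eq:repro}
\frac1{n'}\sum_i\xi_iH_a(t,X_i)f(X_i)=\iota(t)\int_{I_a}f,\qquad
\frac1{n'}\sum_i\xi_iH_a(t,X_i)^2\le2B .
\end{equation}
The second relation uses $|\int_{I_a}\phi|\le1$, which is Bessel's inequality.

By (A2), the compensator of $\hat M_a$ is
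\[
\sum_k\mu_k\int_0^1\lambda_{0k}(t)\,\frac1{n'}\sum_i\xi_iH_a(t,X_i)e^{\beta_k^TX_i}\,dt .
\]
On the cube, $e^{\beta_k^Tx}$ differs from its Taylor polynomial of degree $D$ by at most $e^dd^{D+1}/(D+1)!=o(1/n)$. By \eqref{Eq:repro} and the Cauchy--Schwarz inequality, the compensator differs from $M_a$ by at most $C\int_0^1\{1-\iota(t)\}dt+o(1/n)$ in norm. This has expectation $o(n^{-1/2})$.

For a unit vector $u$, the martingale part of $u^T\hat M_a$ has predictable variation at most
\[
\frac{B}{n'^2}\sum_i\int_0^1\xi_iH_a(t,X_i)^2\sum_k\lambda_{0k}(t)e^{\beta_k^TX_i}\,dt\le \frac Cn .
\]
Summing over an orthonormal basis of the range of $\Lambda$ and applying Markov's inequality proves the first bound.

For the second, let $m_k=n'P(O=1,Y=k)\ge cm$. By (A2) and (A4), the independent vectors $O_iI\{Y_i=k\}(\bar Q_i-\mu_k)$ have mean zero. The projection of their sum has expected squared norm at most $Brm_k$. The denominator of $\hat\mu_k$ is binomial with mean $m_k$, so it exceeds $m_k/2$ with probability tending to one uniformly. Markov's inequality completes the proof.
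\end{proof}

Apply the lemma three times: to the first half with the identity, to the first half with the projection $\Pi_V$ onto the column space of $V$, and to the second half with $\Pi$, conditionally on the first half. All three conclusions hold on an event of probability at least $1-\varepsilon$, and we argue on this event with $n$ large. There $\beta\in\mathcal C$, because $w_k'=w_k$ and $u_k=\Pi\mu_k$ satisfy \eqref{Eq:feas}. The first coordinate of $\Pi\mu_k$ is one because $\mathcal U$ contains the first coordinate vector.

From now on $f(z)=\sum_{a\in\mathcal A}f_az^a$ is a polynomial of degree at most $K$, and $\|f\|$ is the Euclidean norm of its coefficients. Let $\ell$ be the smallest singular value of the $|\mathcal A|\times K$ matrix $(z_k^a)$, and put
\[
\tau=\max(\ell,\rho)\le C .
\]
The number $\tau$ enters twice, with opposite effects. When it is large, the unsubtyped cases yield a good summary. When it is small, the points $z_k$ behave like $K-1$ points, and polynomials of lower degree suffice to locate them.

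\begin{lemma}
\label{Lem:summary}
Let $\kappa=1/(\tau\sqrt n)$. Then $|\Pi Vy|\ge c|y|/(1+\kappa\sqrt p)$ for all $y\in\R^K$.
\end{lemma}

\begin{proof}
Let $|y|=1$, and note that $\kappa\le m^{-1/2}\to0$. If $\ell\le\rho$, then $\kappa=m^{-1/2}$, and we put $\hat u=\sum_ky_k\hat\mu_k^{(1)}$. If $\ell>\rho$, there is a polynomial $f$ with $w_kf(z_k)=y_k$ for all $k$ and $\|f\|\le1/(w_0\ell)$, and we put $\hat u=\sum_af_a\hat M_a^{(1)}$.

In both cases $\hat u\in\mathcal U$. By \eqref{Eq:mom} and Lemma \ref{Lem:noise}, $\hat u=Vy+e$ with $|e|\le C\kappa\sqrt p$ and $|\Pi_Ve|\le C\kappa$. By (A3),
\[
|\Pi Vy|\,|\hat u|\ge\hat u^TVy\ge|Vy|\,(|Vy|-C\kappa)\ge c .
\]
Since $|\hat u|\le C(1+\kappa\sqrt p)$, the claim follows.
\end{proof}

Take any $\beta'\in\mathcal C$, with $w_k'$ and $u_k$ as in \eqref{Eq:feas}. For a polynomial $f$, put $y_k=w_kf(z_k)$ and $y_k'=w_k'f(z_k')$. Comparing \eqref{Eq:feas} for $\beta'$ and for $\beta$ gives
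\begin{equation}
\label{Eq:compare}
\Big|\sum_ky_k'u_k-\Pi Vy\Big|\le Cn^{-1/2}\|f\|,\qquad |u_k-\Pi\mu_k|\le Cm^{-1/2}.
\end{equation}
Hence $|\Pi V(y'-y)|\le Cm^{-1/2}(|y'|+\rho\|f\|)$. By Lemma \ref{Lem:summary}, for every $f$,
\begin{equation}
\label{Eq:key}
|y'-y|\le\theta\,(|y'|+\rho\|f\|),\qquad
\theta=C_1\Big(\frac1{\sqrt m}+\frac{\sqrt p}{m}\,\frac\rho\tau\Big),
\end{equation}
where $C_1$ is a constant.

We record two consequences of the definition of $\ell$. There is a unit vector $v$ with $|\sum_lv_lf(z_l)|\le\ell\|f\|$ for all $f$. Let $j$ be an index that maximizes $|v_j|$. Then
\begin{equation}
\label{Eq:redundant}
|f(z_j)|\le\sum_{l\ne j}|f(z_l)|+\sqrt K\,\tau\|f\|\qquad\text{for all }f .
\end{equation}
If $z_j$ differs from all the other points, apply this to $f(z)=\prod_{l\ne j}(z_j-z_l)^T(z-z_l)/|z_j-z_l|$ to get $\prod_{l\ne j}|z_j-z_l|\le C\tau$. In every case, therefore,
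\begin{equation}
\label{Eq:near}
\min_{l\ne j}|z_l-z_j|\le C_2\tau^{1/(K-1)},
\end{equation}
for a constant $C_2\ge1$.

\begin{lemma}
\label{Lem:interp}
There is a constant $\theta_0>0$ such that, if \eqref{Eq:key} holds with $\theta\le\theta_0$, then
\[
\max_k|z_k'-z_k|\le C\theta\min\{\rho^{1/K},\,\tau^{1/(K-1)}\}.
\]
\end{lemma}

\begin{proof}
Fix $k$ with $\Delta=|z_k'-z_k|>0$. For $\theta\le1/2$, \eqref{Eq:key} gives $|y'-y|\le2\theta(|y|+\rho\|f\|)$. Since $w_k'\ge w_0$,
\begin{equation}
\label{Eq:test}
|f(z_k')|\le C\theta\big\{\max_l|f(z_l)|+\rho\|f\|\big\}\qquad\text{whenever }f(z_k)=0 .
\end{equation}
Given $s\ge\Delta$, call an index $l$ \emph{far} if $|z_l-z_k'|>s$. The index $k$ is not far. For a set $F$ of far indices, let
\[
f_F(z)=\frac{(z_k'-z_k)^T(z-z_k)}{\Delta}\prod_{l\in F}\frac{(z_k'-z_l)^T(z-z_l)}{|z_k'-z_l|^2}.
\]
This polynomial has degree at most $K$. It vanishes at $z_k$ and at $z_l$ for $l\in F$, and it equals $\Delta$ at $z_k'$. If $|z-z_k'|\le s$, its first factor is at most $2s$ in absolute value and each other factor is at most $2$. Thus
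\[
|f_F(z_l)|\le Cs\quad\text{if $l$ is not far},\qquad \|f_F\|\le Cs^{-|F|}.
\]

First take $s=\Delta+\rho^{1/K}$, and let $F$ contain all far indices, so that $|F|\le K-1$. Then \eqref{Eq:test} gives
\[
\Delta\le C\theta\,(s+\rho\cdot\rho^{-(K-1)/K})\le C\theta\,(\Delta+\rho^{1/K}).
\]

Next take $s=\Delta+C_2\tau^{1/(K-1)}$, and let $F$ contain all far indices other than $j$. We claim that $|F|\le K-2$. If $j\ne k$, then $F$ omits both $j$ and $k$. If $j=k$, then \eqref{Eq:near} provides an index $l\ne k$ that is not far. Hence
\[
\tau\|f_F\|\le C\tau\cdot\tau^{-(K-2)/(K-1)}\le Cs .
\]
We have $|f_F(z_l)|\le Cs$ for every $l\ne j$, and \eqref{Eq:redundant} extends this to $l=j$. As $\rho\le\tau$, \eqref{Eq:test} gives $\Delta\le C\theta(\Delta+\tau^{1/(K-1)})$.

For $\theta_0$ small enough, the term $C\theta\Delta$ can be moved to the left in both inequalities.
\end{proof}

Suppose that $\theta\le\theta_0$. In Lemma \ref{Lem:interp}, pair the first term of $\theta$ with $\rho^{1/K}$ and the second with $\tau^{1/(K-1)}$. Since $\tau\ge\rho$ and $K\ge2$, every $\beta'\in\mathcal C$ satisfies
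\[
\|\beta'-\beta\|\le C\Big\{\frac{\rho^{1/K}}{\sqrt m}+\frac{\sqrt p}{m}\,\rho\,\tau^{\frac1{K-1}-1}\Big\}\le Cr_n .
\]
If $p=o(m^2)$, then $\theta\to0$ uniformly. This proves part (c) and the upper bound $r_n$ in that case.

Suppose next that $K=2$ and $\theta>\theta_0$. For large $n$ the second term of $\theta$ then exceeds $\theta_0/2$, so $\tau\le C\rho\sqrt p/m\le Cr_n$. By \eqref{Eq:near} and the choice of $\hat\beta$,
\[
|\hat z_1-\hat z_2|\le|z_1-z_2|\le Cr_n .
\]
The first coordinate of \eqref{Eq:compare} gives $|\sum_k\hat w_kf(\hat z_k)-\sum_kw_kf(z_k)|\le Cn^{-1/2}\|f\|$. Taking $f=1$ shows that $\hat w_k\le C$. Taking $f$ to be each coordinate of $z-\hat z_1$ then shows that $|\sum_kw_k(z_k-\hat z_1)|\le C(n^{-1/2}+r_n)$. Since $n^{-1/2}\le r_n$, we obtain $\|\hat\beta-\beta\|\le Cr_n$.

The upper bound $1$ holds because the parameter set is bounded. For the upper bound $m^{-1/2}$ over $\PM$, replace $\bar Q$ in $\hat M_a$ by $(n/m)OI\{Y=k\}$. This mark has conditional mean $I\{Y=k\}$ and conditional second moment at most $n/m$. The proof of Lemma \ref{Lem:noise} shows that the resulting statistic estimates $w_kz_k^a$ with error $O_P(m^{-1/2})$, uniformly. Dividing the estimates for $a$ of degree one by the estimate for $a=0$, and truncating to $[e^{-h},e^h]$, estimates $z_k$ at the same rate. In case (a) we use whichever of the two estimators has the smaller rate. All the upper bounds follow.

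Finally, let $p=O(m)$, so that $\theta\rho=O(n^{-1/2})$. If the $\beta_k$ are all equal, use \eqref{Eq:test} with $F$ empty. If they are fixed and distinct, then $\Delta\to0$ by the above, and we may take $s$ constant and $F=\{l:l\ne k\}$. In both cases $f_F$ vanishes at every $z_l$ and has bounded norm. Hence $\Delta=O(n^{-1/2})$, as stated at the end of Section \ref{Sec:NMAR}.

\section{Lower bounds in Theorem \ref{Thm:main}}
\label{App:lower}

We use the following form of Le Cam's method \citep[Theorem 2.2]{tsy}. Let $\bar P$ and $\bar P'$ be mixtures of laws of the whole sample, whose components have coefficients $\beta$ and $\beta'$ respectively, with $\|\beta-\beta'\|=\Delta$. Then any estimator has error at least $\Delta/2$ with probability at least $\exp\{-\KL(\bar P,\bar P')\}/4$ under some component. It therefore suffices to keep the Kullback--Leibler divergence bounded.

In the constructions, $X$ is constant in time and uniform on $[0,1]^d$, and there is no censoring before time $1$. We take $\beta_k=(b_k,0,\dots,0)$ with $b_k\in[0,1]$, and write $x$ for the first coordinate of $X$. The covariate $Q$ is categorical, and diagnoses with $(Y,Q)=(k,q)$ have hazard $v_k(q)e^{b_kx}$. Thus $\lambda_{0k}=\sum_qv_k(q)$ and $\nu_k=v_k/\lambda_{0k}$.

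An observed diagnosis has a type $o$, consisting of $q$ and either a subtype or the fact that it is missing. If two such models have type-specific hazards $\lambda_o(x)$ and $\lambda_o'(x)$, the divergence for one subject is
\begin{equation}
\label{Eq:kl}
E\Big[T\sum_o\Big\{\lambda_o\log\frac{\lambda_o}{\lambda_o'}-\lambda_o+\lambda_o'\Big\}\Big]\le\sup_x\sum_o\frac{(\lambda_o-\lambda_o')^2}{\lambda_o'} .
\end{equation}
Unless stated otherwise, constants in this appendix depend only on $K$.

\subsection{The first term of $r_n$}
\label{App:first}

Let $\pi\equiv m/n$. Let $Q$ have $K$ levels, with $v_k(q)=1+I\{q=k\}$. Put
\[
s=\rho^{1/K}/(K+1),\qquad b_k=ks,\qquad \Delta=s/\sqrt m .
\]
For the alternative, let $b_1'=b_1+\Delta$ and $b_k'=b_k$ for $k\ge2$. Let $l_k$ be the value at $b_1$ of the $k$th Lagrange basis polynomial for the nodes $b_1',\dots,b_K'$. Then $|l_k-I\{k=1\}|\le C\Delta/s$. Define
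\[
v_1'=l_1v_1,\qquad v_k'=v_k+l_kv_1\quad(k\ge2).
\]
Since $\Delta/s\to0$, both laws belong to $\PM$ for large $B$ and $n$.

By the remainder formula for Lagrange interpolation of $b\mapsto e^{bx}$,
\[
\Big|\sum_kv_k'(q)e^{b_k'x}-\sum_kv_k(q)e^{b_kx}\Big|
=v_1(q)\Big|\sum_kl_ke^{b_k'x}-e^{b_1x}\Big|\le C\Delta s^{K-1}.
\]
The hazards of unsubtyped diagnoses are of order one and differ by at most this amount. The hazards of subtyped diagnoses are of order $m/n$ and have relative differences at most $C\Delta/s$. By \eqref{Eq:kl}, the divergence for the sample is at most
\[
C\,(n\Delta^2s^{2K-2}+m\Delta^2/s^2)\le C .
\]
Thus $\rho^{1/K}/\sqrt m$ is a lower bound over $\PM$, and hence over $\PN$. If $p\le m$, this term is the larger one in $r_n$ and is at most $m^{-1/2}$, so nothing more is needed. We assume $p>m$ from now on.

\subsection{Interchanging two subtypes}

Let $N=\lfloor p/(2K-2)\rfloor$. The levels of $Q$ are triples $(G,J,\sigma)$, with $G\in\{2,\dots,K\}$, $J\in\{1,\dots,N\}$ and $\sigma=\pm1$. For $k\ge2$ let $u_k(G)=(1+I\{G=k\})/K$, and let $u_1=u_2$. Choose numbers $c_k$ with
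\begin{equation}
\label{Eq:c}
\sum_kc_k=0,\qquad |c_k|\le\frac1{2K},\qquad |c_1-c_2|\ge c_*,
\end{equation}
where $c_*>0$ depends only on $K$. For $\zeta\in\{-1,1\}^N$, put
\[
v_k(G,J,\sigma)=\frac{u_k(G)+c_k\,\sigma\,\zeta_J}{2N}.
\]
Each $v_k$ is a probability distribution with values of order $1/p$. The left side of \eqref{Eq:cat} equals
\[
(K-1)\sum_G\Big[\Big\{\sum_ky_ku_k(G)\Big\}^2+\Big(\sum_ky_kc_k\Big)^2\Big].
\]
The first terms control $y_1+y_2,y_3,\dots,y_K$, because $u_2,\dots,u_K$ are linearly independent. Given these, the second term controls $y_1-y_2$, by \eqref{Eq:c}. Hence (A1)--(A3) hold for large $B$.

For the bound over $\PM$, let $\pi\equiv m/n$ and put $\chi=1$. For the bound over $\PN$, let $\pi(x,k)=(m/n)e^{-b_kx}$ and put $\chi=0$. Both choices satisfy (A4). Let $\bar P$ be the law of the sample, averaged over uniformly distributed $\zeta$. Let $\bar P'$ be the law obtained by interchanging the names of subtypes 1 and 2. The two coefficient vectors are at distance $\Delta=|b_1-b_2|$.

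\begin{lemma}
\label{Lem:swap}
Put $\gamma_1=\sup_{0\le x\le1}|\sum_kc_ke^{b_kx}|$ and $\gamma_2=|c_1+c_2|+\sum_{k\ge3}|c_k|$. Let
\[
U=m+n\gamma_1^2,\qquad S=\min\{m,\ m\gamma_2^2+n\gamma_1^2\}.
\]
Then
\[
\KL(\bar P,\bar P')\le C\Big\{\chi m\Delta^2+\frac{SU}{p}\Big(1+\frac Up\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Give each non-case an independent uniform pair $(J,\sigma)$; this does not change the divergence. Let $W$ consist of all the observed data on a subject except $(J,\sigma)$. The law of $W$ does not depend on $\zeta$.

Unsubtyped diagnoses have the same hazards before and after the interchange. Subtyped diagnoses of type $(k,G)$ have hazard $(m/n)u_k(G)e^{\chi b_kx}$, and $u_1=u_2$. By \eqref{Eq:kl}, the variables $W_1,\dots,W_n$ contribute at most $C\chi m\Delta^2$ to the divergence.

Under both laws $J$ is uniform and independent of $W$. Given $(W,J,\zeta)$, the sign $\sigma$ has mean $\zeta_J\psi(W)$ under the first law. Here $\psi=0$ for a non-case, $\psi=c_k/u_k(G)$ for a case known to have subtype $k$, and
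\[
\psi=\frac{\sum_k\{1-\pi(x,k)\}c_ke^{b_kx}}{\sum_k\{1-\pi(x,k)\}u_k(G)e^{b_kx}}
\]
for an unsubtyped case. Always $|\psi|\le1/2$. In the last expression the denominator is at least $1/2$. The numerator is at most $\gamma_1$ in absolute value for either choice of $\pi$, because $\sum_kc_k=0$.

Let $\psi'$ be the corresponding function for the second law. It equals $\psi$ on unsubtyped cases, and has $c_1$ and $c_2$ interchanged on subtyped cases. Since $\zeta$ and $-\zeta$ have the same distribution, we may replace $\psi'$ by $-\psi'$ without changing $\bar P'$. Put $\omega=|\psi|+|\psi'|$ and $\eta=|\psi-\psi'|$. A subject is subtyped with probability at most $m/n$, so
\[
nE\omega^2\le CU .
\]
Without the change of sign, $nE\eta^2\le Cm$. With it, $nE\eta^2\le C(m\gamma_2^2+n\gamma_1^2)$. We choose the sign for which $nE\eta^2\le CS$.

Now condition on all the $(W_i,J_i)$. For subject $i$, let
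\[
R_i=\sum_{l<i:\,J_l=J_i}\sigma_l\artanh\psi_l ,
\]
and define $R_i'$ in the same way from $\psi'$. By Bayes' formula, the mean of $\sigma_i$ given the earlier signs is $\psi_i\tanh R_i$ under $\bar P$ and $\psi_i'\tanh R_i'$ under $\bar P'$. The divergence between two signs with means in $[-1/2,1/2]$ is at most $4/3$ times the squared difference of the means. By the chain rule, the conditional divergence of the signs is at most
\[
C\sum_i\big\{\eta_i^2\,ER_i^2+\omega_i^2\,E(R_i-R_i')^2\big\}.
\]
For distinct subjects $l,l'$ with the same value of $J$, we have $E\sigma_l\sigma_{l'}=\psi_l\psi_{l'}$. The function $\artanh$ is Lipschitz on $[-1/2,1/2]$, and $2\eta_l\eta_{l'}\omega_l\omega_{l'}\le\eta_l^2\omega_{l'}^2+\eta_{l'}^2\omega_l^2$. Expanding the squares therefore bounds the last display by
\[
C\sum_{i,l}\eta_i^2\omega_l^2+C\sum_{i,l,l'}\eta_i^2\omega_l^2\omega_{l'}^2 ,
\]
where the sums run over distinct subjects that share a value of $J$. A pair does so with probability $1/N$, and a triple with probability $1/N^2$, independently of the $W_i$. The expectation is thus at most $C(SU/N+SU^2/N^2)$. Since $N\ge cp$, the lemma follows.
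\end{proof}

We apply the lemma with three choices of $b$ and $c$.

\emph{Case 1: $K\ge2$ and $m<p\le m^2$.} Put $s=\rho^{1/(K-1)}/K$, and let
\[
0<\Delta\le \frac{s\sqrt p}{2m},\qquad b_1=0,\qquad b_2=\Delta,\qquad b_k=(k-2)s\quad(k\ge3).
\]
Note that $\Delta\le s/2$. Let $d_k=\prod_{l\ne k}(b_k-b_l)^{-1}$ be the weights of the divided difference at these nodes. They sum to zero, and $|\sum_kd_ke^{b_kx}|\le e/(K-1)!$ by the mean value theorem for divided differences. Moreover,
\[
\frac1{|d_1|}\le C\Delta s^{K-2},\qquad
\frac{d_2}{d_1}=-\prod_{l\ge3}\frac{b_l}{b_l-\Delta}=-1+O(\Delta/s),\qquad
\Big|\frac{d_k}{d_1}\Big|\le \frac{C\Delta}{s}\quad(k\ge3).
\]
Take $c_k=c_*d_k/d_1$ with $c_*$ small enough. Since $c_1$ and $c_2$ have opposite signs, \eqref{Eq:c} holds. We have $\gamma_1\le C\Delta s^{K-2}$ and $\gamma_2\le C\Delta/s$. As $ns^{2K-2}\le m$,
\[
S\le Cm\Delta^2/s^2\le Cp/m,\qquad U\le Cm\le Cp .
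\]
The divergence is at most $C(\chi m\Delta^2+1)$. The largest permitted $\Delta$ is a constant multiple of the second term of $r_n$.

\emph{Case 2: $K=2$ and $p>m^2$.} Let $b=(0,\Delta)$ and $c=(1/4,-1/4)$, with $\Delta\le\min[1,\{p/(mn)\}^{1/2}]$. Then $\gamma_1\le C\Delta$, so $U\le C(m+p/m)\le Cp/m$, while $S\le m$. The divergence is again at most $C(\chi m\Delta^2+1)$.

\emph{Case 3: $K\ge3$ and $p\ge c_0m^2$ for some $c_0>0$.} Let $b_2=\Delta\le1$, and let all other $b_k$ be zero. Let $c_1=-c_3=1/(2K)$, and let all other $c_k$ be zero. Then $\gamma_1=0$: subtype 3 cancels, in the unsubtyped cases, the feature that distinguishes subtype 1 from subtype 2. Thus $S\le U=m$, and the divergence is at most $C(\chi m\Delta^2+1)$, with $C$ now depending also on $c_0$.

In each case, take the largest permitted $\Delta$ for $\PN$, and the smaller of that value and $m^{-1/2}$ for $\PM$. The divergence is then bounded. Cases 1 and 2, together with Section \ref{App:first}, give the lower bounds in part (a). Case 3 gives those in part (b). This completes the proof of Theorem \ref{Thm:main}. \qed

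\section{Proofs for Sections \ref{Sec:MAR} and \ref{Sec:need}}

\begin{proof}[Proof of Theorem \ref{Thm:mar}]
In the analysis of $\hat\beta$ and $\mathcal C$ in Appendix \ref{App:upper}, the missingness mechanism enters only through the bound on $\hat\mu_k$ in Lemma \ref{Lem:noise}. For the upper bounds it is enough to establish that bound again.

(a) Given the time of diagnosis, the history, $Y$ and $Q$, the weight $OI\{Y=k\}/g$ has mean $I\{Y=k\}\pi(T,X,k)$, which does not involve $Q$. Its conditional second moment is at most $B$ times this mean. The expected sum of the weights is of order $m$. The last paragraph of the proof of Lemma \ref{Lem:noise} therefore applies, with Chebyshev's inequality for the denominator.

(b) By MAR$_{T,X,Q}$, the multinomial logistic model holds among the subtyped cases as well as among all cases. Its regressors are $X$, the indicators of the time intervals and the indicators of $L-1$ levels of $Q$. They are bounded, and the true coefficients lie in a fixed bounded set.

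By (A1) and (A5), the law of $(T,X(T),Q)$ in a subtyped case dominates a fixed positive multiple of the uniform law on $[0,1]^{d+1}\times\{1,\dots,L\}$. The second-moment matrix of the regressors is therefore bounded away from singularity. With probability tending to one, the negative Hessian of the log-likelihood has all eigenvalues at least $cm$ throughout a unit ball around the true coefficients. The score there at the true coefficients has mean zero and expected squared norm $O(m)$. By concavity, the fitted coefficients have error $O_P(m^{-1/2})$, uniformly over the class, and so do all the $\hat p_{ik}$.

With the true probabilities in place of $\hat p_{ik}$, the numerator and denominator of \eqref{Eq:imp}, divided by $n'$, are averages of bounded independent terms. Their means are $P(\delta=1,Y=k)\mu_k$ and $P(\delta=1,Y=k)\ge c$. Hence $|\hat\mu_k-\mu_k|=O_P(m^{-1/2})$ uniformly, as required. Since $p$ is fixed, $r_n$ has the order of its first term.

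For the lower bound, use Section \ref{App:first} with $v_k(q)=1+I\{q=k\}$ for $q=1,\dots,L$. Both laws satisfy (A5).
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:need}]
We use the models of Appendix \ref{App:lower}.

(a) Let $\sum_kc_k\nu_k=0$ with $c\ne0$. Then $\sum_kc_k=0$, so both signs occur. Take $v_k=|c_k|\nu_k$ if $c_k\ne0$, and $v_k=\nu_k$ otherwise. Compare $b_k=\Delta I\{c_k>0\}$ with $b_k'=\Delta I\{c_k<0\}$. The hazards of unsubtyped diagnoses coincide. By \eqref{Eq:kl}, the divergence is at most $Cm\Delta^2$, with $C$ depending on the $\nu_k$. Take $\Delta=m^{-1/2}$.

(b) Enlarge the support of $X$, if necessary, to a set of exactly $K$ points $x_1,\dots,x_K$. In Section \ref{App:first} take $s=1/(K+1)$ and $\Delta=m^{-1/2}$. The matrix $(e^{b_kx_i})$ is invertible, because a nonzero sum of $K$ real exponentials has at most $K-1$ real zeros. For large $m$ there are therefore numbers $l_k=I\{k=1\}+O(\Delta)$ with $e^{b_1x}=\sum_kl_ke^{b_k'x}$ at all $K$ points. Define $v'$ from these numbers as before. The hazards of unsubtyped diagnoses coincide, and the divergence is $O(m\Delta^2)=O(1)$.

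(c) In Section \ref{App:first} take $\pi\equiv0$, $s=n^{-1/(2K)}/(K+1)$ and $\Delta=cs$. For $c$ small, both laws satisfy (A1)--(A3), and the two sets of coefficients are at Hausdorff distance $\Delta$. The divergence is at most $Cn\Delta^2s^{2K-2}\le C$.
\end{proof}

\end{document}
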